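# Overfitting Makes Counterfactuals Easy to Find: An Algorithmic Law of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that overfitting makes counterfactual examples easy to *find*, whatever the architecture or training algorithm. Suppose that a model retains $k\ge1$ nats of information per training point of $n$-dimensional standard Gaussian data. We give a label-only search whose success rate on the training set is at least the generalization gap, up to an arbitrarily small constant. It returns counterfactuals at distance $O(\sqrt k)$, where the data have norm $\sqrt n$, and it runs in time polynomial in $n$ and $k$. With a budget of $Q$ queries, the best attainable distance is $\sqrt k+k\sqrt{n/Q}$ up to logarithmic factors, as long as this is below $\sqrt n$. The search attains it, and we prove a matching lower bound. The upper bound extends to mixtures of Lipschitz generative models, and it has an analogue for sparse counterfactuals on tabular data. The main tool is an algorithmic concentration inequality with exponentially small failure probability. It also shows that no cryptographic assumption yields short, adversarially robust hashes for gap Hamming distance.

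## 1 Introduction

A central goal of learning theory is to tell, from a trained model and its training set, whether the model has overfit. Veglianti et al. (2025) proposed to do this through counterfactual explanations. An overfitted decision boundary bends around individual training points, so small changes that flip a prediction should be easy to generate. They measure this ease by the $\varepsilon$-*valid counterfactual probability* ($\varepsilon$-VCP), the chance that a random perturbation of size at most $\varepsilon$ changes the label. They compute it for linear boundaries, and they rely on experiments and earlier margin studies for the link with overfitting.

Laws of robustness suggest why nearby counterfactuals should *exist*. Bubeck and Sellke (2021) showed that a model with $P$ bounded parameters that fits $m$ noisy labels in dimension $n$ has Lipschitz constant at least about $\sqrt{mn/P}$. Existence is not enough for explainability, however. Computing the distance to the boundary of a ReLU network is NP-hard (Katz et al., 2017). On specially designed distributions, cryptography even lets small models resist every efficient search (Garg et al., 2022). An overfitted model might therefore have nearby counterfactuals that nobody can produce.

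We show that this does not happen for Gaussian or product data. Our contributions are the following.

- $(i)$ We give searches that move a random point into any set of measure at least $\alpha$, at the optimal order of distance and with failure probability $e^{-k}$. Their cost is polynomial in $n$, $1/\alpha$ and $k$ (Theorems 4.1 and 4.2).
- $(ii)$ We prove that their success rate on the training set bounds the generalization gap of any learner (Theorem 4.3). This is a margin bound in which the margin can be computed in polynomial time.
- $(iii)$ We deduce a law of robustness that holds against efficient, label-only adversaries (Corollary 4.4).
- $(iv)$ We show that an adversarially robust hash that separates Hamming distance $t$ from distance $\Gamma t$ needs $\Omega(t/\Gamma)$ bits (Corollary 4.5).
- $(v)$ We prove that the Gaussian trade-off among information, distance and queries is optimal up to logarithms (Theorem 5.1).

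Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 presents the searches and their consequences, and Section 5 proves optimality. Sections 6 and 7 give limitations and conclusions.

## 2 Related Work

***Overfitting and Laws of Robustness.*** The law conjectured by Bubeck et al. (2021) was proved for bounded parameters by Bubeck and Sellke (2021). Von Berg et al. (2026) extended it to classifiers, and Shmalo (2026) to two-layer piecewise-linear networks with arbitrary weights. These results do not produce the offending perturbations. For models described by finitely many bits, the existence of counterfactuals at the distances we obtain follows from classical concentration and a union bound. What is new here is that they can be found efficiently. We handle the dependence of the model on the data by the information-theoretic method of Russo and Zou (2016) and Xu and Raginsky (2017).

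***Counterfactual Examples.*** Counterfactual explanations were introduced by Wachter et al. (2017). Pawelczyk et al. (2020) search for them in the latent space of a generative model, as we do. Label-only attacks (Brendel et al., 2018; Chen et al., 2020) work well in practice, but they carry no distance guarantee for arbitrary models. Blanc et al. (2022) give query-optimal algorithms for monotone Boolean models.

***Computational Concentration of Measure.*** This is the closest line of work. Mahloujifar and Mahmoody (2019) and Etesami et al. (2020) move a random point of a product space into a large set by changing few coordinates. Their stated running times are polynomial in the *inverse* of the failure probability. Beigi et al. (2025) obtain the optimal order of expected Euclidean cost in Gaussian space. These guarantees suit test points, which are independent of the model. Training points require failure probability $e^{-k}$, where they give no bound polynomial in $k$.

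Our product-space search refines the coordinate-by-coordinate scheme of the first two papers. Our Gaussian search is a different algorithm. It can be viewed as an amplified, one-sample version of the Föllmer drift (Lehec, 2013), run along a stochastic localization path (Eldan, 2013).

***Robust Hashing.*** Short hashes can estimate Hamming distance for inputs chosen in advance (Kushilevitz et al., 2000). Hardt and Woodruff (2013) gave adaptive attacks on *linear* sketches of the Euclidean norm. Boyle et al. (2019) asked how much compression cryptography allows against efficient adversaries. Known robust constructions have length growing with the distance threshold, and the matching lower bounds concern the exact threshold predicate (Fleischhacker et al., 2022; Holmgren et al., 2022). We know of no earlier such bound for arbitrary hashes, gap predicates and efficient adversaries.

## 3 Background and Preliminaries

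Let $f_\theta:\mathcal X\to\{0,1\}$ be a classifier. Its parameters $\theta$ are produced by a possibly randomized learner from a set $\mathcal D$ of $m$ i.i.d. examples $(x_i,y_i)$. We write $\mathrm{gap}(\theta)$ for its test error minus its training error. All sets and maps are measurable. The letters $c,C$ denote positive absolute constants, and $\mu$ is the standard Gaussian measure on $\mathbb R^n$.

**Definition 3.1 ($\varepsilon$-Valid Counterfactual Example, $\varepsilon$-VCE).** A point $\tilde x$ is an $\varepsilon$-VCE for $x$ if $f_\theta(\tilde x)\ne f_\theta(x)$ and $\tilde x$ is within distance $\varepsilon$ of $x$.

**Definition 3.2 (Data Model).** Each example has a component $s\in\{1,\dots,J\}$ and a code $z$, whose law given $s$ is $\mu_s$. The input is $x=G_s(z)$. The label may depend on $(s,z)$ arbitrarily and may be noisy. We consider two cases.

- *Continuous features.* Here $\mu_s=\mu$, each $G_s$ is $L$-Lipschitz, and the distance is Euclidean.
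- *Tabular features.* Here each $\mu_s$ is a product of $n$ arbitrary distributions, $G_s$ is the identity, and the distance is the number of changed features.

The search is given $s_i$ and $z_i$, which we regard as part of $\mathcal D$. It can sample from $\mu_s$ and evaluate $G_s$. It sees the model only through predicted labels. For standard Gaussian inputs, $z_i=x_i$ and nothing else is needed.

**Definition 3.3 (Retained Information).** The retained information is the mutual information $I=I(\theta;\mathcal D)$, in nats. A model stored in $B$ bits has $I\le B$.

**Lemma 3.1 (Change of Measure).** *Let $\omega$ be independent of $(\theta,\mathcal D)$, and let $F$ be bounded. If $\mathbb E\,e^{F(\theta_0,\mathcal D,\omega)}\le K$ for every fixed $\theta_0$, then $\mathbb E\,F(\theta,\mathcal D,\omega)\le I+\ln K$.*

*Proof.* The Donsker–Varadhan inequality states that $\mathbb E_PF\le \mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^F$. Take $P$ to be the joint law of $\theta$ and $(\mathcal D,\omega)$, and $P'$ the product of its marginals. ∎

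## 4 The Impact of Overfitting on Counterfactual Search

### 4.1 Intuition

Let $A$ be the set of codes that receive the opposite label. If $A$ is not too small, a typical code is close to it. A training code need not be typical. With $k$ nats, the learner can place it in an exceptional set of measure $e^{-k}$, such as the set on which our search fails. We therefore need failure probability $e^{-k}$, and we cannot afford $e^k$ queries.

Sampling around the training point does not achieve this, because the $\varepsilon$-VCP there can be negligible. We start instead from the whole component, where valid counterfactuals are common, and gradually shrink the sampling distribution toward the training point. Small corrections along the way keep the probability of a valid counterfactual from collapsing. Their total size is the distance of the final counterfactual.

### 4.2 Search Guided by the Valid Counterfactual Probability

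Throughout, we fix $\alpha\in(0,1/2]$ and set
$$\ell=\ln(e/\alpha),\qquad b=\frac{\alpha^2}{2e},\qquad \psi(p)=\ln(p+b).$$
For $p_0\in[\alpha,1]$ and $p\in[0,1]$, these choices give
$$\psi(p)-\psi(p_0)\le\ell\ \text{ always},\qquad \psi(p)-\psi(p_0)\le-\ell\ \text{ if }p\le b.\tag{1}$$

#### 4.2.1 Case 1: Continuous Features

For $A\subseteq\mathbb R^n$, let
$$p(u,\sigma)=\mathbb P_{Z\sim\mu}[u+\sigma Z\in A].$$
This is a Gaussian version of the $\varepsilon$-VCP whose center $u$ may move. Given $k\ge\ell$ and a target distance $R$, put
$$\lambda=\frac{3k}{\ell},\qquad \kappa=c_0b^{16}\min\Big\{1,\frac R{\sqrt n}\Big\},\qquad \rho=\frac{\kappa}{9\lambda},\qquad T=\Big\lceil\frac{2\ln(1/\kappa)}{\rho^2}\Big\rceil,$$
where $c_0$ is a small absolute constant. Let $\sigma_t=(1-\rho^2)^{t/2}$ and $w_t=\rho\sigma_t/\sqrt{1-\sigma_T^2}$. Then $\sigma_T\le\kappa$ and $\sum_{t<T}w_t^2=1$.

**Algorithm 1** (input $z\in\mathbb R^n$).

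1. Draw $\xi'_0,\dots,\xi'_{T-1}$ independently from $\mu$, and set $\xi_t=\xi'_t+w_t\big(z-\sum_jw_j\xi'_j\big)$. Thus $\sum_tw_t\xi_t=z$. Set $u_0=0$.
2. For $t=0,\dots,T$, draw fresh vectors from $\mu$ until one of them, $V_t$, satisfies $u_t+\sigma_tV_t\in A$. If $t<T$, update
$$u_{t+1}=u_t+\rho\sigma_t\big(\kappa V_t+\sqrt{1-\kappa^2}\,\xi_t\big).$$
3. Return $\tilde z=u_T+\sigma_TV_T$.

The algorithm aborts if it needs more than $Q=\lceil2(T+1+3k)/b\rceil$ membership queries.

**Theorem 4.1 [Algorithmic Gaussian Concentration].** *Let $\mu(A)\ge\alpha$, $k\ge\ell$ and $R\ge25\sqrt k$. If $z\sim\mu$, then with probability at least $1-e^{-k}$, Algorithm 1 returns $\tilde z\in A$ with $\|\tilde z-z\|\le R$. It makes at most*
$$Q\le\alpha^{-C}\,k^2\Big(1+\frac n{R^2}\Big)\ln\Big(2+\frac n{R^2}\Big)$$
*queries, and uses $O(nQ)$ arithmetic operations and scalar Gaussian draws.*

*Proof Sketch.* Let $a_t$ be the conditional mean of $V_t$. It points along the gradient of $\ln p(\cdot,\sigma_t)$. The step toward $V_t$ raises $\psi(p)$ by about $\lambda\rho^2\|a_t\|^2$. The step along $\xi_t$ adds noise of variance about $\rho^2\|a_t\|^2$. Drift thus exceeds variance by a factor of order $\lambda$, so a fall of $\psi$ by $\ell$ has probability about $e^{-\lambda\ell}=e^{-3k}$. Hence rejection sampling stays cheap. Since $\psi$ can rise by at most $\ell$, the corrections have total squared length $O(\lambda\ell)=O(k)$. Appendix A.1 contains the full proof. ∎

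***Remark:*** The order $\sqrt k$ is needed already for a halfspace through the origin. The theorem assumes no regularity of $A$, and it never estimates a probability or a gradient.

#### 4.2.2 Case 2: Tabular Features

**Theorem 4.2 [Algorithmic Concentration in Product Spaces].** *Let $\pi=\pi_1\times\dots\times\pi_n$, $\pi(A)\ge\alpha$ and $k\ge\ell$. There is a search, using $\mathrm{poly}(n,k,1/\alpha)$ samples, membership queries and operations, with the following guarantee. If $z\sim\pi$, then with probability at least $1-e^{-k}$ it returns $\tilde z\in A$ differing from $z$ in at most $4\sqrt{nk}$ features.*

*Proof.* For a prefix $v$, let $p(v)$ be the probability that a random completion of $v$ lies in $A$. Put $\beta=\ell/(2\sqrt{nk})$ and $\eta=1/(16n)$.

At step $j$, with current prefix $v$, draw $M=\lceil 2(2k+\ln 2n)/(\eta b)\rceil$ candidates from $\pi_j$. For $u=z_j$ and for each candidate $u$, estimate $p(v,u)$ to within $\eta b$ by sampling completions. This gives $\psi(p(v,u))$ to within $\eta$. Subtract a penalty $\beta$ from each candidate's estimate, and append the value with the highest score. Let $N$ count the steps at which a candidate is chosen. By Hoeffding's inequality, $O((k+\ln nM)/(\eta b)^2)$ samples per estimate make all estimates accurate, except with probability $e^{-2k}/2$.

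Condition on the steps before $j$, and let $\phi(u)=\psi(p(v,u))-\psi(p(v))$. Under $\pi_j$ we have $\mathbb E e^\phi=1$ and $e^\phi\le2/b$. Choose a quantile $\phi^*$ with
$$\pi_j(\phi>\phi^*)\le\eta b/2\le\pi_j(\phi\ge\phi^*).$$
Let $U_j$ be $\phi(z_j)$ clipped to $[\phi^*-\beta,\phi^*]$. Since $z_j$ is independent of the past, $\mathbb Ee^{U_j}\ge1-\eta$. Hoeffding's lemma gives $\mathbb Ee^{U_j}\le\exp(\mathbb EU_j+\beta^2/8)$, so $\mathbb EU_j\ge-\beta^2/8-2\eta$. By the Azuma–Hoeffding inequality, except with probability $e^{-2k}$,
$$\sum_jU_j\ge-n\beta^2/8-2n\eta-\beta\sqrt{nk}.$$

Except with probability $e^{-2k}/2$, every step has a candidate with $\phi\ge\phi^*$. The increase of $\psi$ at step $j$, less any penalty paid, is then at least $U_j-2\eta$. Summing over the steps,
$$\psi(p(\tilde z))-\psi(\pi(A))-\beta N\ \ge\ -\frac{\ell^2}{32k}-\frac14-\frac\ell2\ >\ -\ell.$$
Now $p(\tilde z)\in\{0,1\}$. By (1), $p(\tilde z)=1$ and $\beta N\le2\ell$, that is, $N\le4\sqrt{nk}$. The total failure probability is at most $2e^{-2k}\le e^{-k}$. ∎

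### 4.3 Search Success as a Proxy of Model Generalizability

At each training point, run the appropriate search from $z_i$, with independent coins $\omega_i$ and target
$$A_i=\{v:f_\theta(G_{s_i}(v))\ne f_\theta(x_i)\}.$$
A run *succeeds* if it returns a point of the target within the promised distance. Then $G_{s_i}(\tilde z)$ is an $\varepsilon$-VCE for $x_i$, where $\varepsilon=LR$ in Case 1 and $\varepsilon=4\sqrt{nk}$ in Case 2. Let $\bar q^{\,\varepsilon}$ be the fraction of successful runs.

**Theorem 4.3 [Generalizability vs. Efficient Explainability].** *For every learner and every $k\ge\ell$, with $R\ge 25\sqrt k$ in Case 1,*
$$\mathbb E\,\mathrm{gap}(\theta)\le\mathbb E\,\bar q^{\,\varepsilon}+\alpha+\frac{I/m+2}{k}+\sqrt{\frac Jm}.\tag2$$
*If $\theta$ ranges over a fixed set of size $2^B$, then with probability at least $1-\delta$, every $\theta$ in that set satisfies*
$$\mathrm{gap}(\theta)\le\bar q^{\,\varepsilon}+\alpha+\frac{B+2m+\ln(2/\delta)}{mk}+\sqrt{\frac{J+\ln(2/\delta)}m}.\tag3$$

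*Proof.* Define
$$A_{s,y}=\{v:f_\theta(G_s(v))\ne y\},\qquad H_\theta=\{(s,y):\mu_s(A_{s,y})\ge\alpha\}.$$
Let $P$ and $\hat P$ be the true and empirical laws of $(s,y)$. The sets $A_{s,0}$ and $A_{s,1}$ are complementary and $\alpha\le1/2$. So for each $s$, at most one pair $(s,y)$ lies outside $H_\theta$. The test error is therefore at most $P(H_\theta)+\alpha$.

Let $F_i=1$ if, for some $y$ with $(s_i,y)\in H_\theta$, the search from $z_i$ with coins $\omega_i$ and target $A_{s_i,y}$ fails. Otherwise let $F_i=0$. Suppose that $(s_i,y_i)\in H_\theta$, that $F_i=0$, and that $x_i$ is classified correctly. Then $A_i=A_{s_i,y_i}$ and run $i$ succeeds. Hence $\hat P(H_\theta)$ is at most the training error plus $\bar q^{\,\varepsilon}+\frac1m\sum_iF_i$. It follows that
$$\mathrm{gap}(\theta)\le\bar q^{\,\varepsilon}+\alpha+\frac1m\sum_iF_i+\max_H\big(P(H)-\hat P(H)\big).$$

For *fixed* $\theta$, the $F_i$ are independent. By Theorem 4.1 or 4.2, each has mean at most $2e^{-k}$. Thus
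$$\mathbb E\exp\Big(k\sum_iF_i\Big)\le3^m.\tag4$$
For the learned $\theta$, Lemma 3.1 gives $k\,\mathbb E\sum_iF_i\le I+2m$. The maximum over $H$ is a total variation distance on $2J$ points, whose mean is at most $\frac12\sqrt{2J/m}$. This proves (2).

For (3), apply Markov's inequality to (4) and take a union bound over the $2^B$ models. Then apply Hoeffding's inequality and a union bound over the $4^J$ sets $H$. Allow failure probability $\delta/2$ in each step. ∎

**Corollary 4.4 [Algorithmic Law of Robustness].** *Suppose that $\mathbb E\,\mathrm{gap}(\theta)\ge\Delta>0$ and $J\le m\Delta^2/36$. Then a label-only search of cost $\mathrm{poly}(n,1+I/m,1/\Delta)$ per point finds $\varepsilon$-VCEs for an expected fraction at least $\Delta/2$ of the training set, where*
$$\varepsilon=CL\sqrt{\frac{1+I/m}{\Delta}}\ \text{ in Case 1},\qquad \varepsilon=C\sqrt{\frac{n(1+I/m)}{\Delta}}\ \text{ in Case 2}.$$

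*Proof.* In (2), take $\alpha=\Delta/6$, $k=6(I/m+2)/\Delta$ and $R=25\sqrt k$. ∎

***Remark #1:*** Scale the inputs to unit norm, so that $L=1/\sqrt n$. For a model of $B\ge m$ bits with a constant gap, the distance is $O(\sqrt{B/(mn)})$. This is the reciprocal of the Bubeck–Sellke Lipschitz bound, with bits in place of parameters. On such data, restricting the adversary to polynomial time does not remove the need for $B=\Omega(mn)$.

***Remark #2:*** Every term on the right of (3) is known or efficiently computable. Failure of a heuristic attack proves nothing about a model, whereas failure of this search certifies that the model generalizes.

### 4.4 A Consequence for Robust Hashing

A $(t,\Gamma)$-*gap hash*, for $t\ge1$ and $\Gamma>1$, consists of a map $h:\{0,1\}^N\to\{0,1\}^B$ and a deterministic test $\mathrm{Eval}(h(x),h(x'))$. The test should answer "near" at Hamming distance at most $t$, and "far" at distance at least $\Gamma t$. Both maps may depend on a random key. The hash is *robust* if no efficient adversary finds a wrongly answered pair with non-negligible probability (Boyle et al., 2019).

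**Corollary 4.5 [No Short Robust Gap Hashes].** *Suppose that $N\ge17\Gamma t$ and $B+3\le t/(272\Gamma)$. Then a polynomial-time adversary, which sees only the answers of the test, finds a wrongly answered pair with probability at least $2/5$. This holds for every key.*

*Proof.* Use only the first $n=\lceil16\Gamma t\rceil$ coordinates, with the uniform measure $\pi$. For $a\in\{0,1\}^B$, let $A_a=\{v:\mathrm{Eval}(a,h(v))=\text{far}\}$. Draw $x,x'\sim\pi$ independently. Run the search of Theorem 4.2 from $x$ with target $A_{h(x)}$, $\alpha=1/2$ and $k=B+3$. Note that $4\sqrt{nk}\le t$.

Let $E$ be the event that $\pi(A_{h(x)})\ge1/2$. By a union bound over $a$, the probability that $E$ holds and the search fails is at most $2^Be^{-B-3}<0.05$. A successful search gives a near pair that is declared far.

Outside $E$, the pair $(x,x')$ is declared near with conditional probability above $1/2$. By Hoeffding's inequality, its distance is below $\Gamma t$ with probability less than $0.01$. The adversary checks both pairs. It wins with probability at least $\mathbb P(E)+\frac12\mathbb P(E^c)-0.06>2/5$. ∎

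## 5 Optimality Assessment

We now show that neither the distance nor the number of queries in Case 1 can be substantially improved.

### 5.1 Setup

Let $x_1,\dots,x_m\sim\mu$, and let the labels be independent fair coins. Every classifier then has test error $1/2$. Fix $k\le n$ and a query budget $Q\ge1$.

The learner stores the labels and the noisy copies
$$\hat x_i=\sqrt{k/n}\;x_i+g_i,\qquad g_i\sim\mu\ \text{ independently}.$$
It also holds a table of independent standard normal variables $e_{i,v}$, indexed by $i\le m$ and $v\in n^{-1/2}\mathbb Z^n$. The table does not depend on the data. Define the scores
$$h_i(v)=\frac{\langle \hat x_i,v\rangle}{\sqrt{kn}}+\nu\,e_{i,v},\qquad \nu=\frac{c_1}{\sqrt{\ln(mQ)}},$$
where $c_1$ is a small constant. On input $x$, the model rounds $x$ to a nearest lattice point $v$, so that $\|v-x\|\le1$. It outputs 1 exactly when $\|v\|\le2\sqrt n$ and $h_i(v)\ge1/2$ for some $i$ with $y_i=1$. Protecting internal randomness with noise is an idea from robust streaming (Hassidim et al., 2020).

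### 5.2 Key Result

**Theorem 5.1 [Lower Bound for Counterfactual Search].** *Let $m\ge2$ and $C\ln m\le k\le n$. The learner above has $I\le mk$, and it has zero training error with probability at least $1-1/m$. Consider any procedure that knows the whole training set and makes at most $Q$ label queries. For each $j$, it returns an $\varepsilon$-VCE for $x_j$ with probability at most $1/m$, provided that*
$$\varepsilon\le c\,\min\Big\{\sqrt n,\ \sqrt k+\frac{k}{\ln(mQ)}\sqrt{\frac nQ}\Big\}.\tag5$$

*Proof.* The Gaussian channel formula gives $I\le m\big(\frac n2\ln(1+k/n)+\ln2\big)\le mk$.

We may assume that the output $\tilde x$ is always within $\varepsilon$ of $x_j$. We show that $f_\theta(\tilde x)=y_j$ with probability at least $1-m^{-2}$. This also applies to the trivial output $\tilde x=x_j$, so union bounds give both remaining claims.

Let $v$ be the rounding of $\tilde x$, and put $r=v-x_j$, so that $\|r\|\le\varepsilon+1$. Then
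$$h_i(v)=\frac{\langle x_i,x_j\rangle}n+\frac{\langle x_i,r\rangle}n+\frac{\langle g_i,x_j\rangle}{\sqrt{kn}}+\nu e_{i,v}+\frac{\langle g_i,r\rangle}{\sqrt{kn}}.\tag6$$
It suffices to show that $\|v\|\le2\sqrt n$, that the first term is within $0.05$ of $\mathbb 1\{i=j\}$, and that each other term has absolute value at most $0.05$. We choose $c_1$ small, then $c$ small, and then the constant $C$ of the statement large.

*The first three terms.* Since $n\ge k\ge C\ln m$, Gaussian tail bounds control the first and third terms for all $i$. They also give $\|x_i\|\le1.1\sqrt n$ and $\|g_i\|\le2\sqrt n$. The total failure probability is at most $m^{-2}/4$. As $\|r\|\le2c\sqrt n$, the bounds on the second term and on $\|v\|$ follow.

*The fourth term.* Count $\tilde x$ as one more query. When a lattice point is first queried, its table entries are independent of the past. So all of the at most $m(Q+1)$ entries met are at most $0.05/\nu$ in absolute value, except with probability $m^{-2}/4$.

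*The last term.* Fix $i$. Condition on the data, on the coins of the procedure, and on all $g_l$ and $e_{l,\cdot}$ with $l\ne i$. Reveal $h_i$ at each queried lattice point of norm at most $2\sqrt n$. These values determine all the answers. Each new value amounts to an observation
$$\langle g_i,d_t\rangle+\mathcal N(0,1),\qquad \|d_t\|\le D:=\frac{2}{\nu\sqrt k},$$
where $d_t$ is determined by the past.

The posterior of $g_i$ is therefore Gaussian, with mean $M_t$ and covariance $\Sigma_t\preceq \mathrm{Id}$. Given the past, $M_t-M_{t-1}$ is a standard normal variable times the vector
$$\frac{\Sigma_{t-1}d_t}{\sqrt{1+d_t^\top\Sigma_{t-1}d_t}},$$
whose norm is at most $D$. The function $\chi(y)=\cosh(s\|y\|)$ satisfies $\nabla^2\chi\preceq s^2\chi\,\mathrm{Id}$. By the heat equation and Grönwall's inequality, each observation multiplies $\mathbb E\chi(M_t)$ by at most $e^{s^2D^2/2}$. Optimizing over $s$ yields
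$$\mathbb P(\|M_Q\|\ge a)\le2e^{-a^2/(2QD^2)}.$$

Given all observations, $r$ is fixed, and $\langle g_i-M_Q,r\rangle$ is a centered Gaussian of variance at most $\|r\|^2$. So, except with probability $m^{-3}/4$,
$$|\langle g_i,r\rangle|\le C'\|r\|\Big(\sqrt{\ln m}+\sqrt{Q/k}\,\ln(mQ)\Big),\tag7$$
where $C'$ depends only on $c_1$. Take a union bound over $i$.

If $\sqrt k$ is the larger summand in (5), then $\|r\|\le3c\sqrt k$, and we use $|\langle g_i,r\rangle|\le2\sqrt n\,\|r\|$. Otherwise $\|r\|\le3ck\sqrt{n/Q}/\ln(mQ)$, and we use (7) together with $\|r\|\le2c\sqrt n$. In both cases $|\langle g_i,r\rangle|\le0.05\sqrt{kn}$. ∎

***Remark #1:*** Consider standard Gaussian inputs, a constant gap and $I\le mk$. Theorems 4.1 and 4.3 give a constant success rate with $Q$ queries per point at distance
$$C\big(\sqrt k+k\sqrt{n\ln(2+n)/Q}\big),$$
whenever this is at most $\sqrt n$. This matches (5) up to logarithms. In particular, reaching the optimal distance $\sqrt k$ takes about $nk$ queries.

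***Remark #2:*** Take $Q=1$. Drawing one uniform perturbation from the $\varepsilon$-ball is an admissible procedure. So the Monte Carlo $\varepsilon$-VCP of this fully overfitted model has mean at most $1/m$ for all $\varepsilon\le c\sqrt n$. Guided search succeeds at $\varepsilon=O(\sqrt k)$. Plain sampling can thus miss overfitting that guided search detects.

## 6 Limitations and Future Work

First, the search needs the generative description of the data, including the codes of the training points. It is open how well a learned generator can replace the true one.

Second, capacity is measured in bits or in mutual information. This covers every model stored on a computer, but not idealized models with exact real weights. The bounds lose their force once $I$ reaches $mn$. Theorem 5.1 shows that this is unavoidable in the Gaussian case.

Third, the implication runs one way. A halfspace through a Gaussian cloud may generalize perfectly and still have nearby counterfactuals. We also do not claim that counterfactuals get closer at every training epoch.

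Finally, the constants and the power of $1/\alpha$ are large and not optimized, and we have run no experiments. We have not determined the optimal number of queries for tabular features.

## 7 Conclusion

For Gaussian and product data, a model that retains limited information either generalizes or yields nearby counterfactuals to an efficient, label-only search. This proves a computational form of the trade-off proposed by Veglianti et al. (2025), with no assumption on the decision boundary. In the Gaussian case, the relation among retained information, counterfactual distance and search effort is tight up to logarithmic factors.

## A Technical Appendix

### A.1 Full Proof of Theorem 4.1

Write $\|\cdot\|_q$ for $L^q$ norms, and let $\mathsf T_rh(w)=\mathbb E_{Z\sim\mu}\,h(rw+\sqrt{1-r^2}\,Z)$. We use three standard facts.

- **(F1)** The operator $\mathsf T_r$ is self-adjoint on $L^2(\mu)$ and multiplies the degree-$j$ Hermite component by $r^j$. For $q\ge2$ and $r\le(q-1)^{-1/2}$, hypercontractivity gives $\|\mathsf T_rh\|_q\le\|h\|_2$ (O'Donnell, 2014, Chapter 11).
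- **(F2)** If $\|X\|_q\le K\sqrt q$ for all $q\ge2$, then $\mathbb Ee^{t(X-\mathbb EX)}\le e^{CK^2t^2}$ for all real $t$. If $\|X\|_q\le Kq$ for all $q\ge2$, the same holds for $|t|\le c/K$ (Vershynin, 2018, Sections 2.5–2.7).
- **(F3)** If a random vector $N\in\mathbb R^n$ satisfies $\mathbb Ee^{\langle v,N\rangle}\le e^{K^2\|v\|^2}$ for all $v$, then $\|N\|\le CK\sqrt{n+s}$ with probability at least $1-e^{-s}$. This is Chernoff's bound over a $1/2$-net of the sphere with at most $5^n$ points.

The core of the proof is an estimate for one round.

**Lemma A.1 (One Round).** *Let $\lambda\ge1$ and $\kappa=9\lambda\rho\le c_0b^{16}$. Let $E\subseteq\mathbb R^n$ have measure $p=\mu(E)\ge b$. Let $V$ have law $\mu$ conditioned on $E$, and put $a=\mathbb EV$. Let $\xi\sim\mu$ be independent of $V$, and set*
$$W=\kappa V+\sqrt{1-\kappa^2}\,\xi,\qquad p'=\mathsf T_\rho\mathbb 1_E(W).$$
*Then $\|a\|\le1/b$, and*
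$$\mathbb E\,e^{\langle v,V-a\rangle}\le e^{C\|v\|^2/b}\quad\text{for all }v\in\mathbb R^n,\tag8$$
$$\mathbb E\,e^{-\lambda(\psi(p')-\psi(p))}\le\exp\big(-\lambda^2\rho^2\|a\|^2+C\kappa\rho^2/b^8\big).\tag9$$

*Proof.* The density of $V$ with respect to $\mu$ is at most $1/b$. Hence $\|\langle v,V\rangle\|_q\le\|v\|\sqrt{q/b}$ for $q\ge2$, and (F2) gives (8).

*Step 1: expansion of $p'$.* Write $\mathbb 1_E=p+p\langle a,\cdot\rangle+h$, where $h$ contains the Hermite components $h^{(j)}$ of degree $j\ge2$. By Parseval's identity, $\|h\|_2\le1$ and $p\|a\|\le1$. In particular $\|a\|\le1/b$. We have
$$X:=p'-p=\rho p\langle a,W\rangle+Y,\qquad Y:=\mathsf T_\rho h(W).$$

We claim that, under $\mu$ and for $q\ge2$,
$$\|\mathsf T_\rho(\mathbb 1_E-p)\|_q\le\rho\sqrt q,\qquad\|\mathsf T_\rho h\|_q\le2\rho^2q.$$
If $\rho\sqrt q\le1$, factor $\mathsf T_\rho=\mathsf T_{1/\sqrt q}\mathsf T_{\rho\sqrt q}$ and apply (F1). If $\rho\sqrt q>1$, the first norm is at most 1 and the second is at most $1+\rho\sqrt q$. The claim follows in both cases.

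The density of $W$ with respect to $\mu$ is $\mathsf T_\kappa\mathbb 1_E/p\le1/b$. Therefore
$$\|X\|_q\le\frac{\rho\sqrt q}b,\qquad\|Y\|_q\le\frac{2\rho^2q}b,\qquad \mathbb EY=\frac1p\sum_{j\ge2}(\kappa\rho)^j\|h^{(j)}\|_2^2\ge0.\tag{10}$$

*Step 2: the nonlinear part.* Put $r=p/(p+b)\in[1/2,1]$, and define $\mathcal E$ by
$$\psi(p')-\psi(p)=\rho r\langle a,W\rangle+\mathcal E.$$
On $[0,1]$ we have $|\psi''|\le b^{-2}$ and $|\psi'''|\le2b^{-3}$. Taylor's theorem gives
$$|\mathcal E|\le\frac{|Y|}b+\frac{X^2}{2b^2},\qquad \mathcal E\ge\frac Y{p+b}-\frac{X^2}{2(p+b)^2}-\frac{|X|^3}{3b^3}.$$
The first bound and (10) give $\|\mathcal E\|_q\le3\rho^2q/b^4$.

Next, $\mathbb E\langle a,W\rangle^2\le(1+\kappa^2/b)\|a\|^2\le2\|a\|^2$. So $\mathbb EX^2\le4\rho^2p^2\|a\|^2+32\rho^4/b^2$. The second bound and (10) now give
$$\mathbb E\,\mathcal E\ge-2\rho^2\|a\|^2-C\rho^3/b^6.$$
Since $\lambda\rho^2/b^4\le c_0$, (F2) applies to $\mathcal E$ with $t=-2\lambda$. Using $\lambda\rho\le\kappa\le1$, we get
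$$\mathbb Ee^{-2\lambda\mathcal E}\le\exp\Big(4\lambda\rho^2\|a\|^2+\frac{C\lambda\rho^3}{b^6}+\frac{C\lambda^2\rho^4}{b^8}\Big)\le\exp\Big(4\lambda^2\rho^2\|a\|^2+\frac{C\kappa\rho^2}{b^8}\Big).\tag{11}$$

*Step 3: the linear part.* By independence of $V$ and $\xi$, and by (8),
$$\mathbb Ee^{-2\lambda\rho r\langle a,W\rangle}\le\exp\Big(\big(-2\lambda\rho r\kappa+C\lambda^2\rho^2\kappa^2/b+2\lambda^2\rho^2\big)\|a\|^2\Big)\le e^{-6\lambda^2\rho^2\|a\|^2}.\tag{12}$$
The last step uses $2r\kappa\ge9\lambda\rho$ and $C\kappa^2/b\le1$. Combining (11) and (12) by the Cauchy–Schwarz inequality gives (9). ∎

*Proof of Theorem 4.1.* We analyze the algorithm without its query cap, and bound the number of queries at the end. Every round terminates almost surely, because $\mu(A)>0$.

Since $z\sim\mu$ and $\sum_tw_t^2=1$, the vectors $\xi_0,\dots,\xi_{T-1}$ are independent with law $\mu$. Let $\mathcal F_t$ be generated by the $\xi_j$ and the rejection draws of the rounds $j<t$. Given $\mathcal F_t$, the vector $\xi_t$ has law $\mu$ and is independent of $V_t$.

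Put $p_t=p(u_t,\sigma_t)$, $a_t=\mathbb E[V_t\mid\mathcal F_t]$ and $E_t=\{v:u_t+\sigma_tv\in A\}$. Then $p_0\ge\alpha$ and $p_t=\mu(E_t)$. Because $\sigma_{t+1}=\sqrt{1-\rho^2}\,\sigma_t$,
$$p_{t+1}=\mathsf T_\rho\mathbb 1_{E_t}\big(\kappa V_t+\sqrt{1-\kappa^2}\,\xi_t\big).$$
Let $\tau$ be the first $t\le T$ with $p_t<b$, and let $\tau=\infty$ if there is none. Lemma A.1 applies, conditionally on $\mathcal F_t$, whenever $t<\tau$.

*The probability stays large and the drift is small.* Define
$$S=\exp\Big(-\lambda\big(\psi(p_{T\wedge\tau})-\psi(p_0)\big)+\lambda^2\rho^2\sum_{t<T\wedge\tau}\|a_t\|^2\Big).$$
We have $T\rho^2\le2\ln(1/\kappa)+1\le5/\sqrt\kappa$. Iterating (9) gives $\mathbb ES\le\exp(C\sqrt\kappa/b^8)\le e$ when $c_0$ is small. So $S<e^{3k}$, except with probability $e^{1-3k}$. By (1) and $\lambda\ell=3k$, the event $S<e^{3k}$ implies
$$\tau=\infty\qquad\text{and}\qquad\lambda^2\rho^2\sum_{t<T}\|a_t\|^2\le6k.\tag{13}$$

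*The distance.* Let $d_t=\kappa\rho\sigma_t$ for $t<T$, and let $d_T=\sigma_T$. Then $\sum_{t<T}d_t^2\le\kappa^2$ and $d_T\le\kappa$. Unrolling the updates gives
$$\tilde z-z=\Big(\sqrt{(1-\kappa^2)(1-\sigma_T^2)}-1\Big)z+\sum_{t\le T}d_ta_t+\sum_{t\le T}d_t(V_t-a_t).$$

By (F3), the first term has norm at most $\kappa^2\|z\|\le C\kappa\sqrt{n+k}$, except with probability $e^{-3k}$.

On the event (13), the Cauchy–Schwarz inequality and $\kappa=9\lambda\rho$ bound the norm of the second term by
$$\kappa\Big(\sum_{t<T}\|a_t\|^2\Big)^{1/2}+\frac\kappa b\le9\sqrt{6k}+\frac\kappa b.$$

On the same event, the third term equals $N=\sum_{t\le T}\mathbb 1\{t<\tau\}\,d_t(V_t-a_t)$. Iterating (8) gives $\mathbb Ee^{\langle v,N\rangle}\le e^{C\kappa^2\|v\|^2/b}$. By (F3), $\|N\|\le C\kappa\sqrt{(n+k)/b}$, except with probability $e^{-3k}$.

Adding the three bounds and using the definition of $\kappa$, we obtain
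$$\|\tilde z-z\|\le23\sqrt k+Cc_0\big(R+\sqrt k\big)\le R,$$
since $R\ge25\sqrt k$ and $c_0$ is small. By construction, $\tilde z\in A$.

*The number of queries.* Given $\mathcal F_t$, the number $Q_t$ of queries in round $t$ is geometric with success probability $p_t$. For $t<\tau$,
$$\mathbb E\big[e^{bQ_t/2}\mid\mathcal F_t\big]=\frac{p_t}{e^{-b/2}-1+p_t}\le\frac{p_t}{p_t-b/2}\le2.$$
So the rounds before $\tau$ use more than $Q$ queries with probability at most $2^{T+1}e^{-bQ/2}\le e^{-3k}$.

The four exceptional events have total probability at most $(e+3)e^{-3k}\le e^{-k}$. Finally, $T\le Ck^2\kappa^{-2}\ln(1/\kappa)$ and $\kappa^{-2}\le\alpha^{-C}(1+n/R^2)$. These give the stated bound on $Q$. Each query and each update costs $O(n)$ operations. ∎
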